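# Theoretical Investigation of Shortcuts in Residual Networks: Exponential Cost and Quasi-Polynomial Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper compares Residual Networks (ResNets) with plain networks by the number of samples they need when they are overparameterized and trained with weight decay. We study convolutional networks with $k$ blocks whose shortcuts are multiplied by $\gamma\in[0,1]$. Under a mild regularity condition on the data, a network trained on $n$ samples is close to an average of local functions of radius $O(\log n+\sqrt{(1-\gamma)k\log n})$. This estimate is sharp. For deciding whether two dots in a $w\times w$ image are aligned horizontally or vertically, the sample complexity is
$$\exp\Big(\Theta\Big(\frac{w^2}{w+(1-\gamma)k}\Big)\Big)$$
up to polynomial factors, once $k$ exceeds a constant multiple of $w$. Thus ResNets of every depth need exponentially many samples, while deep plain networks need polynomially many. No comparable gap exists in the other direction: on every regular distribution, a plain network matches a ResNet of polynomial depth with quasi-polynomially more samples. For fully connected Deep Neural Networks (DNN), the two architectures are quasi-polynomially equivalent.

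## 1 Introduction

Identity shortcuts have been a standard part of deep networks since [He et al., 2016a; 2016b]. Their statistical effect is usually studied through norm-based upper bounds, first developed for plain networks [Neyshabur et al., 2015; Golowich et al., 2018] and then extended to ResNets [Li et al., 2018; Yun et al., 2019; Nakhleh and Nowak, 2026]. Our starting point is [Chen et al., 2019], which gives width-independent bounds for weight-normalized ResNets, DNN and convolutional networks. By evaluating these bounds on a network with and without a shortcut, that paper concludes that shortcuts improve generalization.

Two upper bounds cannot settle such a comparison. We therefore ask the question directly: when the size of the weights is the only control on capacity, how many samples can shortcuts save, and how many can they cost?

The answer is asymmetric, for the following reason. A plain network must pay in every layer to keep its signal alive. The cheapest kernel that does so is the averaging kernel, so information diffuses across the image at no extra price. A ResNet keeps its signal for free, but pays for every step that the signal moves. Memorizing $n$ examples costs only $O(\log n)$, so a ResNet memorizes rather than look farther than $O(\log n)$ pixels.

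Our contributions are the following.

1. We bound the range of a trained network for every depth, shortcut strength and regularization parameter (Theorem 4.1).
2. We determine the sample complexity of a two-dot problem, and obtain an exponential separation in favor of plain networks (Theorem 4.3).
3. We prove that shortcuts save at most quasi-polynomially (Theorem 5.1), and that in DNN they also cost at most quasi-polynomially (Theorem 6.1).

Section 2 fixes the model, and Section 3 prepares three estimates. Section 4 states the main results and compares them with earlier work. Sections 5 and 6 treat the converse direction and DNN. All proofs are in the supplementary material after the references.

## 2 Preliminary

The letters $C,c$ denote positive absolute constants, which may change between occurrences. Throughout, $\epsilon,\delta\in(0,1)$, norms are Euclidean or Frobenius unless stated otherwise, and $\sigma(s)=\max(s,0)$.

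An image is a map $x:\mathbb Z_w^2\to[0,1]^v$. A layer $M=(W,b)$ is a cyclic $3\times3$ convolution with bias:
$$(Mh)(z)=\sum_{\tau\in\{-1,0,1\}^2}W_\tau h(z+\tau)+b .$$
We write $\|W\|^2=\sum_\tau\|W_\tau\|^2$ and $\|M\|^2=\|W\|^2+\|b\|^2$. By Cauchy–Schwarz,
$$\|(Mh)(z)-(Mh')(z)\|\le\|W\|\Big(\sum_\tau\|h(z+\tau)-h'(z+\tau)\|^2\Big)^{1/2}.\tag{1}$$

**Definition 2.1.** *Networks.* A network with $k$ blocks, width $d$ and shortcut strength $\gamma\in[0,1]$ pads $x$ with zero channels to obtain $h_0$, and computes
$$h_t=\sigma\big(\gamma h_{t-1}+M_{t,2}\,\sigma(M_{t,1}h_{t-1})\big),\qquad f_\theta(x)=a_0+\Big\langle a,\frac1{w^2}\sum_zh_k(z)\Big\rangle .$$
Every layer has $d$ channels, and $\theta$ lists all weights and biases. The network is a *ResNet* if $\gamma=1$, and a *plain network* if $\gamma=0$.

**Definition 2.2.** *Training.* Let $\mathcal D$ be a distribution of images with labels $y\in[0,1]$. The risk is $\mathcal L(\theta)=\mathbb E\min\{1,(f_\theta(x)-y)^2\}$, and $\hat{\mathcal L}$ is its empirical version on $n$ i.i.d. samples. Given $\gamma,k,d$ and $\lambda>0$, a *trained network* is any global minimizer of
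$$\hat{\mathcal L}(\theta)+\lambda\|\theta\|^2 .$$
It is *overparameterized* if $d\ge3n+v$.

**Definition 2.3.** *Regularity and locality.* $\mathcal D$ is *$\rho$-regular* if at least one scalar coordinate of $x$ has a marginal density bounded by $\rho$. A function is *$R$-local* if, for some $\varphi$, it equals
$$\frac1{w^2}\sum_z\varphi\big((x(z+\tau))_{\|\tau\|_\infty\le R}\big).$$

Put $g_t=9\|W_{t,1}\|\|W_{t,2}\|$, $\beta_t=\|M_{t,1}\|^2+\|M_{t,2}\|^2$ and $\beta_{k+1}=\|a\|^2+a_0^2$. We use four quantities:
$$\Pi=\|a\|\prod_{t\le k}(\gamma+g_t),\qquad Q=\prod_{t\le k+1}(1+\beta_t),\qquad D=(1-\gamma)k,\qquad X=\tfrac92\|\theta\|^2-D .$$
Here $\Pi$ is the analogue of the norm product in [Chen et al., 2019]. We call $D$ the *leak* and $X$ the *excess*. From $\ln s\le s-1$, $\ln s\le\frac92s^2$ and $g_t\le\frac92\beta_t$, we obtain for every $\chi\ge1$
$$\|a\|\prod_t(\gamma+\chi g_t)\le\exp\big(\tfrac92\chi\|\theta\|^2-D\big)=\exp\big(X+(\chi-1)(X+D)\big).\tag{2}$$
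In particular $\Pi\le e^X$. Since $1+g_t\le(1+\beta_t)^5$, both $\Pi$ and $\prod_t(1+g_t)$ are at most $Q^5$.

## 3 The Estimation of Capacity and Range

The first estimate is a routine variant of the bound of [Golowich et al., 2018] that allows shortcuts and arbitrary biases.

**Theorem 3.1.** *Generalization bound.* Fix $k$ and $B\ge1$. With probability at least $1-\delta$, every network with $k$ blocks and $\Pi\le B$ satisfies
$$|\mathcal L-\hat{\mathcal L}|\le CB\sqrt{\frac{vk\ln(2nkvw)}n}+\sqrt{\frac{\ln(2/\delta)}{2n}} .$$

**Theorem 3.2.** *Range of a network.* If $\ell>0$ and $X(\theta)\le\ell$, then $f_\theta$ is uniformly within $2\sqrt v\,e^{-\ell}$ of an $R$-local function with $R=5\sqrt{\ell(\ell+D)}$.

**Theorem 3.3.** *Norm of a trained network.* Let $\mathcal D$ be $\rho$-regular and let $m=\lceil\log_2(2\rho n^4w^4/\delta)\rceil$. With probability at least $1-\delta$, simultaneously for all $\gamma,k,d,\lambda$, every overparameterized trained network satisfies
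$$X\le Cm\quad\text{if }k>m,\qquad\qquad Q\le e^{Cm}\quad\text{if }k\le m .$$

## 4 The Sample Complexity of Convolutional ResNets

### 4.1 Main Results

**Theorem 4.1.** *Range of a trained network.* Let $\mathcal D$ be $\rho$-regular and let $\ell=\ln(2nvw\rho/(\epsilon\delta))$. With probability at least $1-\delta$, simultaneously for all $\gamma,k,d,\lambda$, every overparameterized trained network is uniformly within $\epsilon$ of an $R$-local function with
$$R\le C\Big(\ell+\sqrt{(1-\gamma)k\,\ell}\Big).$$

For ResNets the depth disappears from this bound, whatever the labels are. The following problem shows that both terms are needed.

**Definition 4.2.** *The two-dot problem.* Let $w=4r$ and $v=1$. The label $y$ is uniform on $\{0,1\}$. The image is zero except at two dots, whose intensities are uniform on $[\frac12,1]$, independently of each other and of $y$. One dot is at $(0,0)$. The other is at $(2r,0)$ if $y=0$, and at $(0,2r)$ if $y=1$.

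This distribution is $2$-regular, and the constant prediction $\frac12$ has risk $\frac14$. The networks are translation invariant, so translating each image at random changes nothing below.

**Theorem 4.3.** *Sample complexity.* Consider the two-dot problem with $w\ge C$, and put
$$\Lambda=\frac{w^2}{w+(1-\gamma)k}.$$

1. Fix $n$. With probability at least $1-1/w$, simultaneously for all $\gamma,k,d,\lambda$ such that $n\le w^{-4}e^{c\Lambda}$, every overparameterized trained network has risk at least $\frac14-\frac2w$.
2. Let $\gamma\in[0,1]$, $k\ge Cw$, $d\ge4$ and $0<\lambda\le c\epsilon/k$. If $n\ge(k/\epsilon)^Ce^{C\Lambda}\ln(2/\delta)$, then with probability at least $1-\delta$ every trained network has risk at most $\epsilon$.

**Corollary 4.4.** *Exponential separation.* On the two-dot problem:

1. If $n\le e^{cw}$, then with probability at least $1-1/w$ every overparameterized trained ResNet has risk at least $\frac14-\frac2w$, for every depth and every $\lambda$.
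2. Plain networks with $k=w^2$ and $\lambda\le c\epsilon/w^2$ reach risk $\epsilon$ with probability at least $1-\delta$ from $(w/\epsilon)^C\ln(2/\delta)$ samples, at every width $d\ge4$.

The lower bound is simultaneous in the hyperparameters, so tuning them does not help. The failure is not one of expressivity, since the proof constructs a ResNet of width four with zero risk. Within the range $Cw\le k\le w^{O(1)}$, Theorem 4.3 also locates the transition: the sample complexity is polynomial exactly when $(1-\gamma)k=\Omega(w^2/\log w)$.

### 4.2 Comparisons

**Upper bounds.** The works cited in Section 1 bound the generalization gap in terms of the norm. Corollary 4.4 contradicts none of those inequalities. It shows that the conclusion drawn in [Chen et al., 2019] fails in general, because every accurate ResNet may have a much larger norm than a ResNet that memorizes.

**Separations.** The closest work in method is [Parkinson et al., 2024], which separates depth two from depth three under weight decay. We borrow its formulation in terms of sample complexity, and its idea of bounding the trained norm by that of a cheap interpolant. Our lower bound holds against all depths. Comparisons of residual and plain networks are known in the kernel regime [Huang et al., 2020] and for exact representation at equal width [Mijoski and Karbevski, 2026]. We know of no earlier proof that shortcuts can raise the sample complexity of weight decay exponentially.

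**Locality.** The closest work in subject is [Barzilai et al., 2023], which shows that the infinite-width kernels of convolutional ResNets are more locally biased than those of plain networks. Related empirical observations appear in [Veit et al., 2016; Brendel and Bethge, 2019]. For uniform or random weights, [Luo et al., 2016] finds an effective receptive field of order $\sqrt k$. Theorem 4.1 concerns trained nonlinear networks and ties the range to the sample size.

**The cost of the identity.** That plain layers pay to represent the identity, and that convolutional layers then favor low frequencies, is discussed in [Wen and Jacot, 2024]. The leak corresponds to the effective depth of [Jacot and Kaiser, 2024]. Representation costs for identity shortcuts are studied in [Boix-Adsera, 2025]. Those works describe low-rank structure rather than sample complexity.

## 5 The Limit on the Gain from Shortcuts

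**Theorem 5.1.** *Removing shortcuts.* Let $\mathcal D$ be $\rho$-regular. Suppose that, with probability at least $\frac12$ over $n$ samples, some overparameterized trained ResNet with $k$ blocks has risk at most $\mathcal L_0$. Put $N=2nkvw\rho/\epsilon$.

Then there are $k'\le C\ln N$ and $\lambda'>0$ with the following property. For every width at least $N^C$ and every sample size
$$n'\ge N^{C\ln N}\ln(2/\delta),$$
with probability at least $1-\delta$, every plain network with $k'$ blocks trained with parameter $\lambda'$ has risk at most $\mathcal L_0+\epsilon$.

The labels may be noisy. The proof shows that the trained ResNet is itself close to a plain network of logarithmic depth and polynomial size.

## 6 Parallel Extensions for DNN

When $w=1$, all nine entries of a kernel act on the same vector, so the layers are fully connected. Theorem 5.1 applies to this case, and here it has a converse.

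**Theorem 6.1.** *Adding shortcuts to DNN.* For $w=1$, Theorem 5.1 remains true with ResNets and plain networks exchanged, for all sufficiently large widths and for $n'\ge N^{C\ln^2N}\ln(2/\delta)$.

Thus, for regular data and polynomial depth, the comparison of fully connected networks made in [Chen et al., 2019] admits at most a quasi-polynomial gap in either direction.

## 7 Conclusion

### 7.1 Guidance on parameters

Under weight decay, the range that a convolutional network can learn is governed by the leak $(1-\gamma)k$. Adding blocks with identity shortcuts does not extend this range beyond a logarithm of the sample size. Any fixed $\gamma<1$ restores polynomial sample complexity on the two-dot problem at depth $w^2$.

### 7.2 Future work

Our results concern global minimizers in the overparameterized regime, without strides or normalization layers. They do not address the benefits of shortcuts for optimization. It would be interesting to know whether gradient descent obeys the same law, and whether the equivalence for DNN is polynomial.

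# Supplementary Material

## A Proof of Theorem 3.1

Let $\phi_b(s)=\sigma(s+b)-\sigma(b)$. Let $\mathcal A_0$ be the symmetric convex hull of the $vw^2$ input coordinates. Let $\mathcal A_{l+1}$ be the symmetric convex hull of $\{\phi_b\circ\psi:\psi\in\mathcal A_l,\ |b|\le1\}$. All these functions are bounded by $1$. Since $\phi_1$ is the identity on $[-1,1]$, the classes increase with $l$.

Suppose a neuron has pre-activation $s+\mu\psi$, where $s$ is constant, $\mu>0$ and $\psi\in\mathcal A_l$. Its output is $\sigma(s)+\mu\,\phi_b\circ\psi$, where $b$ is $s/\mu$ clipped to $[-1,1]$.

Write $\bar W=\sum_\tau|W_\tau|$, with entrywise absolute values, so that $\|\bar W\|\le3\|W\|$. Let $\mu_0$ be the indicator vector of the input channels, and let $\mu_t=\gamma\mu_{t-1}+\bar W_{t,2}\bar W_{t,1}\mu_{t-1}$. By induction, channel $j$ of $h_t(z)$ is a constant plus an element of $\mu_t(j)\mathcal A_{2t}$. Since $\|\mu_k\|\le\sqrt v\prod_t(\gamma+g_t)$, we get
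$$f_\theta-f_\theta(0)\in B\sqrt v\,\mathcal A_{2k}.$$

Let $Z_l=\sup_{\psi\in\mathcal A_l}\sum_i\varepsilon_i\psi(x_i)$, with Rademacher signs $\varepsilon_i$. We use the contraction inequality [Ledoux and Talagrand, 1991, (4.20)]: if $F$ is convex and increasing, and $\phi$ is $1$-Lipschitz with $\phi(0)=0$, then
$$\mathbb EF\Big(\sup_u\sum_i\varepsilon_i\phi(u_i)\Big)\le\mathbb EF\Big(\sup_u\sum_i\varepsilon_iu_i\Big).$$
Since $|\phi_b-\phi_{b'}|\le|b-b'|$, restricting $b$ to a grid of mesh $1/(nk)$ changes $Z_{l+1}$ by at most $1/(2k)$. Summing over the grid and both signs gives, for $s>0$,
$$\mathbb Ee^{sZ_{l+1}}\le6nk\,e^{s/(2k)}\,\mathbb Ee^{sZ_l},\qquad \mathbb Ee^{sZ_0}\le2vw^2e^{ns^2/2}.$$
Jensen's inequality and optimization in $s$ yield
$$\mathbb EZ_{2k}\le1+\sqrt{2n\big(2k\ln(6nk)+\ln(2vw^2)\big)} .$$

The loss is identically $1$ when $|f_\theta(0)|\ge B\sqrt v+2$, so we may restrict the constant term to this range. The loss is $2$-Lipschitz. Hence the loss class has Rademacher complexity $\mathfrak R_n\le CB\sqrt{vk\ln(2nkvw)/n}$.

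For a $[0,1]$-valued class, all deviations are at most $2\mathfrak R_n+\sqrt{\ln(2/\delta)/(2n)}$ with probability at least $1-\delta$ [Mohri et al., 2012]. ∎

## B Proof of Theorem 3.2

We use exponential weights, as in the heat kernel method of [Davies, 1987].

Let $x'$ equal $x$ on the window of radius $R$ around the origin, and vanish elsewhere. Extend all feature maps periodically to $\mathbb Z^2$, and put $e_t(z)=\|h_t(z)-h_t'(z)\|$. Define
$$\mu=\sqrt{\frac{\ell}{\ell+D}},\qquad\omega(z)^2=\cosh(\mu z_1)+\cosh(\mu z_2),\qquad\chi=\frac{1+2\cosh\mu}3 .$$
Then $\sum_\tau\omega(z+\tau)^2=9\chi\,\omega(z)^2$. Also $\chi-1\le\mu^2/2$, because $\mu\le1$.

By (1), a layer turns a difference bounded by $s\omega$ into one bounded by $3\sqrt\chi\|W\|s\omega$. Therefore $e_{t-1}\le s\omega$ implies $e_t\le(\gamma+\chi g_t)s\omega$.

The function $e_0$ vanishes for $\|z\|_\infty\le R$ and is at most $\sqrt v$ elsewhere, so $e_0\le\sqrt{2v}\,e^{-\mu R/2}\omega$. Using $\omega(0)=\sqrt2$ and (2),
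$$\|a\|\,e_k(0)\le2\sqrt v\exp\Big(-\frac{\mu R}2+\ell+\frac{\mu^2(\ell+D)}2\Big)=2\sqrt v\,e^{-\ell}.$$
The quantity $a_0+\langle a,h_k'(0)\rangle$ depends only on the window; call it $\varphi$. By translation equivariance, the same estimate holds at every pixel with the same $\varphi$. Averaging over the pixels finishes the proof. ∎

## C Proof of Theorem 3.3

Block $t$ contributes $\frac92\beta_t-(1-\gamma)$ to the excess. Let $A$ denote averaging over the $3\times3$ neighborhood. We use two kinds of blocks acting on a nonnegative channel $h$.

- A *multiplying block* maps $h$ to $qh$, where $q\ge1$. Each layer has one central weight $\sqrt{q-\gamma}$, so $\beta\le2q$.
- An *averaging block* maps $h$ to $\gamma h+gA^2h$, where $g\ge0$. Each layer has nine weights $\sqrt g/9$, so $\beta=2g/9$.

We call the averaging block with $g=1-\gamma$ *idle*. It preserves $\sum_zh(z)$ and contributes exactly zero to the excess.

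Assume that the regular coordinate is $x(z_0)_1$. Put $u_i=x_i(z_0)_1$ and $\eta=\delta/(2\rho n^2w^2)$. By independence and a union bound, with probability at least $1-\delta$,
$$|x_j(z)_1-u_i|\ge\eta\qquad\text{for all }z\text{ and all }j\ne i .$$
We work on this event, which does not involve $\gamma,k,d,\lambda$.

Let
$$T_i(s)=\sigma(s-u_i+\eta)-2\sigma(s-u_i)+\sigma(s-u_i-\eta).$$
This is a tent of height $\eta$ around $u_i$. It vanishes at every pixel of $x_j$ for $j\neq i$, and $N_i:=\sum_zT_i(x_i(z)_1)\ge\eta$.

Let the first block use $3n$ hidden channels to write
$$\frac1{n^2}\sum_i\frac{\eta y_i}{N_i}\,T_i(x(z)_1)$$
into an unused channel. Placing a factor $1/n$ in each layer gives $\beta_1\le15+6=21$. On the input $x_i$, this channel has spatial mean $y_i/G$, where $G=n^2w^2/\eta\le2^m$.

**Case $k>m$.** Continue with $m$ doubling blocks and then idle blocks, and use the output weight $G2^{-m}\le1$. This network interpolates the sample and has $X\le\frac92(22+4m)$.

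**Case $k\le m$.** Put $q=2^{m/k}$. Scale both layers of the first block by $\sqrt q$, let every other block multiply by $q$, and use the same output weight. This network interpolates the sample and has $\|\theta\|^2\le22kq$.

An interpolant has zero empirical risk, so its norm bounds the norm of every trained network. This proves the first case. In the second case, the arithmetic–geometric mean inequality gives $Q\le(1+22q)^{k+1}\le(23q)^{2k}\le46^{2m}$. ∎

## D Proofs for Section 4

### D.1 Theorem 4.1

The number $m$ in Theorem 3.3 is at most $C\ell$. If $k\le m$, the network is exactly $2k$-local. If $k>m$, then $X\le C\ell$, and Theorem 3.2 applies with $C\ell$ in place of $\ell$. ∎

### D.2 Theorem 4.3(1)

Apply Theorem 4.1 with $\epsilon=\delta=1/w$. Then $\ell=\ln(4nw^3)\le c\Lambda$. Hence $\ell\le cw$ and $D\ell\le cw^2$, so $R<r$ if $c$ is small.

No window of radius $R$ contains both dots. An $R$-local function therefore depends only on the two intensities, and is independent of $y$. For every real $s$,
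$$\tfrac12\min\{1,s^2\}+\tfrac12\min\{1,(1-s)^2\}\ge\tfrac14 ,$$
so its risk is at least $\frac14$. Since the loss is $2$-Lipschitz, the trained network has risk at least $\frac14-\frac2w$. ∎

### D.3 A random walk estimate

Let $\pi_j$ be the law of a sum of $j$ independent uniform steps in $\{-1,0,1\}$. Let $\bar\pi_j$ be its reduction modulo $w=4r$.

**Lemma D.1.** The function $\bar\pi_j$ is symmetric, and nonincreasing in the cyclic distance from $0$. If $s=j+1$ satisfies $r\le s\le r^2/30$, then
$$\bar\pi_j(r-1)-\bar\pi_j(r+1)\ge2r^{-7}e^{-81r^2/s}.$$

*Proof.* For $0\le i<w/2$,
$$\bar\pi_{j+1}(i)-\bar\pi_{j+1}(i+1)=\tfrac13\big(\bar\pi_j(i-1)-\bar\pi_j(i+2)\big),$$
and $i-1$ is cyclically no farther from $0$ than $i+2$. The first claim follows by induction.

Exchangeability of the steps gives $i\,\pi_s(i)=\frac s3\big(\pi_j(i-1)-\pi_j(i+1)\big)$. Sum this over $i\equiv r\pmod{4r}$ and drop the terms with $i>r$:
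$$\bar\pi_j(r-1)-\bar\pi_j(r+1)\ge\frac{3r}s\Big(\pi_s(r)-\sum_{l\ge1}(4l-1)\,\pi_s\big((4l-1)r\big)\Big).\tag{3}$$

Convolution preserves log-concavity of nonnegative sequences without internal zeros [Hoggar, 1974]. So $\pi_s$ is symmetric and log-concave, with variance $2s/3$. Unimodality gives $\frac23r^3\pi_s(r)\le\frac23s$, and Chebyshev's inequality gives $\pi_s(0)\ge1/(3r)$. Thus
$$\pi_s(r)/\pi_s(0)\le3s/r^2\le\tfrac1{10}.$$
By log-concavity, $\pi_s(i+r)\le\pi_s(i)/10$ for all $i\ge0$. The right side of (3) is therefore at least $\frac rs\pi_s(r)$.

It remains to bound $\pi_s(r)$ from below. Consider the step counts $n_-=\lfloor(s-r)/3\rfloor$, $n_+=n_-+r$ and $n_0=s-n_--n_+$. They are nonnegative, and each is within $3r$ of $s/3$.

A type on three letters has probability at least $(s+1)^{-3}e^{-s\,\mathrm{KL}}$, where $\mathrm{KL}$ is its relative entropy with respect to the step distribution [Cover and Thomas, 2006, Theorem 11.1.4]. Bounding relative entropy by the $\chi^2$-divergence gives
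$$\mathrm{KL}\le3\sum_i\Big(\frac{n_i}s-\frac13\Big)^2\le\frac{81r^2}{s^2}.$$
Hence $\pi_s(r)\ge(s+1)^{-3}e^{-81r^2/s}$. The claim follows from $r/s\ge30/r$ and $s+1\le r^2$. ∎

### D.4 Theorem 4.3(2)

We construct a network $\theta^*$ of width four with zero risk and
$$X(\theta^*)\le C(\Lambda+\ln w).\tag{4}$$

**Step 1: normalize the dots.** The first block writes $\sigma(2x)-\sigma(2x-1)$ into channel 2. This equals $1$ at the dots and $0$ elsewhere.

**Step 2: diffuse.** Apply $k_1$ averaging blocks to channel 2, chosen as follows.

- If $D\ge4r$, take $g=1-\gamma$. Let $k_1$ be the largest integer with $k_1\le k/2$ and $(1-\gamma)k_1\le r^2/100$. These blocks contribute no excess.
- If $D<4r$, take $g=1$ and $k_1=2r$. These blocks contribute at most $2r\le C\Lambda$.

Let $J$ be binomial with parameters $k_1$ and $g/(\gamma+g)$, and let $\nu=\mathbb EJ$. In the first case $\nu\ge\min\{D/2,r^2/100\}-1$. In the second case $r\le\nu\le2r$. For large $r$, both cases give
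$$r\le\nu\le r^2/100,\qquad r^2/\nu\le C(\Lambda+1).$$

We have $(\gamma I+gA^2)^{k_1}=Z\,\mathbb EA^{2J}$ with $Z=(\gamma+g)^{k_1}\ge1$. So channel 2 now equals $Z(p+p_y)$, where
$$p(z)=\mathbb E\big[\bar\pi_{2J}(z_1)\,\bar\pi_{2J}(z_2)\big]$$
and $p_y$ is the translate of $p$ to the second dot.

**Step 3: measure the horizontal variation.** Let $\nabla h(z)=h(z_1-1,z_2)-h(z_1+1,z_2)$. One block, with outer weight $1/Z$ and $\beta\le3$, writes $\sigma(\nabla(p+p_y))$ into channel 3. Denote the sum of this channel by $\Phi_y\in[0,2]$, and put $\Phi=\sum_z\sigma(\nabla p(z))$.

By Lemma D.1, $\nabla p$ does not change sign when $z_1$ is fixed. For $y=1$, the numbers $\nabla p(z)$ and $\nabla p_1(z)$ therefore never have opposite signs, and $\Phi_1=2\Phi$.

For $y=0$, symmetry gives $\nabla p_0=-\nabla p\le0$ on the line $z_1=r$. Using subadditivity of $\sigma$ at all other pixels, we obtain
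$$\Delta:=\Phi_1-\Phi_0\ge\sum_{z_2}\nabla p(r,z_2)=\mathbb E\big[\bar\pi_{2J}(r-1)-\bar\pi_{2J}(r+1)\big].$$
The expression in brackets is always nonnegative. By Chebyshev's inequality, $\nu\le2J\le3\nu$ with probability at least $\frac12$. On that event $r\le2J+1\le r^2/30$, so Lemma D.1 gives
$$\Delta\ge r^{-7}e^{-81r^2/\nu}.$$

**Step 4: read out.** Put $m'=\lceil\log_2(w^2/\Delta)\rceil\le C(\Lambda+\ln w)$. Let all remaining blocks, except the last $m'$, be idle on channel 3. There is at least one such block, since $k\ge Cw$ and $\Lambda\le w$.

The last idle block also writes the constant $\Phi_0/w^2\le1$ into channel 4 through its bias. The final $m'$ blocks double channels 3 and 4. These two channels receive the output weights $\pm w^2/(2^{m'}\Delta)$, of modulus at most $1$. The output is
$$(\Phi_y-\Phi_0)/\Delta=y.$$
Adding the contributions of the four steps proves (4).

**Conclusion.** Every trained network $\hat\theta$ satisfies
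$$\hat{\mathcal L}(\hat\theta)+\lambda\|\hat\theta\|^2\le\lambda\|\theta^*\|^2\le C\lambda k\le\epsilon/2 .$$
Hence $\hat{\mathcal L}(\hat\theta)\le\epsilon/2$ and $X(\hat\theta)\le X(\theta^*)$. By (2) and (4), $\Pi(\hat\theta)\le w^Ce^{C\Lambda}$. At the stated sample size, Theorem 3.1 bounds the generalization gap by $\epsilon/2$. ∎

Corollary 4.4 follows because $\Lambda=w$ when $\gamma=1$, while $\Lambda\le1$ when $\gamma=0$ and $k=w^2$.

## E Proof of Theorem 5.1

Apply Theorem 3.3 with $\delta=\frac14$. For $\gamma=1$ we have $Q\le e^{\|\theta\|^2}=e^{2X/9}$, so both cases give $Q\le N^C$. This event meets the event in the hypothesis. We may therefore fix a ResNet $\theta$ with
$$\mathcal L(\theta)\le\mathcal L_0,\qquad Q(\theta)\le N^C.$$
By (1), its feature maps $h_t$ and $s_t=\sigma(M_{t,1}h_{t-1})$ have norm at most $N^C$ at every pixel.

### Step 1: reduce the width

We use Maurey's sampling argument; see [Barron, 1993].

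A *unit* is either a channel of $h$, shared by all blocks, or a hidden channel of one block. Let $o_u$ be the sum of the squares of all weights leaving the unit $u$, including output weights. Then $\sum_uo_u\le Q$.

Keep the units independently with probabilities $p_u=\min\{1,Ho_u\}$, where $H$ is chosen below. Input channels have $p_u=1$. Put $\xi_u=p_u^{-1/2}$ for kept units and $\xi_u=0$ otherwise. Multiply the incoming weights, biases and outgoing weights of $u$ by $\xi_u$, and call the result $\theta'$.

Each convolution weight joins two different units, so $\mathbb E\beta_t'\le\beta_t$. By Jensen's inequality, $\mathbb E\ln Q'\le\ln Q$.

Let $\Xi$ and $\Xi_t$ be the diagonal matrices of the $\xi_u$ for the shared channels and for the hidden channels of block $t$. In this step, feature maps carry the root-mean-square norm over pixels. Define
$$\zeta_{t,1}=\|\Xi_tW_{t,1}(\Xi^2-I)h_{t-1}\|,\qquad\zeta_{t,2}=\|\Xi W_{t,2}(\Xi_t^2-I)s_t\|,$$
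$$\zeta_{k+1}=\Big|\Big\langle a,(\Xi^2-I)\,w^{-2}\sum_zh_k(z)\Big\rangle\Big|,$$
and let $\zeta$ be the sum of these $2k+1$ terms.

Put $e_t=\|h_t'-\Xi h_t\|$, so that $e_0=0$. Since $\sigma$ commutes with nonnegative diagonal matrices,
$$e_t\le(1+g_t')e_{t-1}+3\|W_{t,2}'\|\zeta_{t,1}+\zeta_{t,2},\qquad|f_{\theta'}-f_\theta|\le\|a'\|e_k+\zeta_{k+1}.$$
Thus $|f_{\theta'}-f_\theta|\le3(Q')^6\zeta$.

Units with $o_u=0$ send no noise. For the others, $\xi_u^2-1$ has mean zero and variance at most $1/(Ho_u)$. By independence and Cauchy–Schwarz,
$$\mathbb E\zeta_{t,1}^2\le\frac{9\|h_{t-1}\|^2}H,\qquad\mathbb E\zeta_{t,2}^2\le\frac{9\|s_t\|^2}H,\qquad\mathbb E\zeta_{k+1}^2\le\frac{\|h_k\|^2}H .$$

By three applications of Markov's inequality, some outcome has $Q'\le Q^4$, keeps at most $v+4HQ$ units, and satisfies $\mathbb E_x\zeta\le N^C/\sqrt H$. Take $H$ to be a large fixed power of $N$. We obtain a ResNet $\theta'$ of width $d'\le N^C$, with $Q'\le N^C$ and
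$$\mathbb E_x|f_{\theta'}-f_\theta|\le\epsilon/16 .$$

### Step 2: evaluate all blocks in parallel

We use Picard iteration along the depth; compare [Song et al., 2021]. All quantities in this step refer to $\theta'$, and feature maps carry the norm $\max_z\|h(z)\|$.

The map $F_t(h)=M_{t,2}\sigma(M_{t,1}h)$ is $g_t$-Lipschitz. For a list $\mathbf u=(h_0,u_1,\dots,u_k)$ of feature maps, with $u_0=h_0$, define
$$(\Gamma\mathbf u)_0=h_0,\qquad(\Gamma\mathbf u)_t=\sigma\big((\Gamma\mathbf u)_{t-1}+F_t(u_{t-1})\big).$$
The true trajectory is a fixed point of $\Gamma$.

Put $\omega_t=\prod_{i\le t}(1+2g_i)\le N^C$. We have
$$\|(\Gamma\mathbf u)_t-(\Gamma\mathbf u')_t\|\le\sum_{i\le t}g_i\|u_{i-1}-u'_{i-1}\|,\qquad\sum_{i\le t}g_i\omega_{i-1}=\frac{\omega_t-1}2 .$$
So $\Gamma$ is a $\frac12$-contraction for the norm $\max_t\|u_t\|/\omega_t$.

The definition of $\Gamma$ is Lindley's recursion from queueing theory. Unrolling it gives, coordinatewise,
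$$(\Gamma\mathbf u)_t=\max\Big\{h_0+\sum_{i\le t}F_i(u_{i-1}),\ \max_{1\le j\le t}\sum_{j<i\le t}F_i(u_{i-1})\Big\}.\tag{5}$$

If real numbers $b_i$ have their maximum in $[0,U\eta]$, with $U$ an integer, that maximum is within $\eta$ of
$$\sum_{j=0}^{U-1}\Big[\eta-\sigma\Big(\eta-\sum_i\sigma(b_i-j\eta)\Big)\Big].\tag{6}$$
Indeed, each bracket lies in $[0,\eta]$. It equals $\eta$ if the maximum is at least $(j+1)\eta$, and it equals $0$ if the maximum is at most $j\eta$.

Four plain layers therefore compute $\Gamma$ with error $\eta$ per coordinate. The first computes $\sigma(M_{t,1}u_{t-1})$ for all $t$. The candidates in (5) are affine in these features and $h_0$, so the other three layers can evaluate (6). Every layer also copies $h_0\ge0$.

Start from $(h_0,0,\dots,0)$. In the weighted norm, each round halves the distance to the fixed point and adds at most $\sqrt{d'}\eta$. If $\sqrt{d'}\eta\le1$, all iterates and their images under $\Gamma$ stay bounded by $N^C$, so $U=\lceil N^C/\eta\rceil$ suffices.

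Take $\eta$ to be a large negative power of $N$, and run $C\ln N$ rounds. The output is then within $\epsilon/16$ of $f_{\theta'}$. We obtain a plain network $\theta^\circ$ with $k'\le C\ln N$ blocks and width at most $N^C$, such that
$$\|\theta^\circ\|^2\le S:=N^C,\qquad\mathcal L(\theta^\circ)\le\mathcal L_0+\epsilon/4 .$$

### Step 3: train

Put $\lambda'=\epsilon/(4S)$. Comparison with the zero network shows that every trained network $\hat\theta$ has $\|\hat\theta\|^2\le1/\lambda'$. Hence both $\hat\theta$ and $\theta^\circ$ satisfy
$$\Pi\le(6/\lambda')^{k'+1}.\tag{7}$$
The right side is at most $N^{C\ln N}$. At the stated sample size, Theorem 3.1 bounds both generalization gaps by $\epsilon/4$. Therefore
$$\mathcal L(\hat\theta)\le\hat{\mathcal L}(\theta^\circ)+\lambda'S+\epsilon/4\le\mathcal L(\theta^\circ)+3\epsilon/4\le\mathcal L_0+\epsilon .\qquad∎$$

## F Proof of Theorem 6.1

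Theorem 3.3 and the bound $\Pi\le\min\{e^X,Q^5\}$ give a plain network $f$ with risk at most $\mathcal L_0$ and $\Pi\le N^C$. Let $\bar f$ be $f$ clipped to $[0,1]$, which does not increase the risk. If $f$ is constant, the output bias represents $\bar f$, and we go directly to the training step.

Otherwise, write each of the $2k$ layers as a matrix $V_l=\sum_\tau W_\tau$, so that $\|V_l\|\le3\|W\|$. By homogeneity, we may rescale weights and biases so that $\|V_l\|=1$ for all $l$ and $\|a\|\le P:=N^C$. Let $h^{(l)}$ be the output of layer $l$.

**A short summary of the input.** Let $\psi_l$ be a top right singular vector of $V_l$, and put
$$s_l(x)=\big\langle\psi_l,\ h^{(l-1)}(x)-h^{(l-1)}(0)\big\rangle\in[-\sqrt v,\sqrt v].$$
The second singular value of $V_l$ is at most $2^{-1/2}$. Hence
$$\|h^{(l)}(x)-h^{(l)}(x')\|\le2^{-1/2}\|h^{(l-1)}(x)-h^{(l-1)}(x')\|+|s_l(x)-s_l(x')| .$$
Take $L=\lceil C\ln N\rceil$. If $2k\ge L$, put $s=(s_1,\dots,s_L)$. The later layers are $1$-Lipschitz, so
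$$|\bar f(x)-\bar f(x')|\le\epsilon/100+P\|s(x)-s(x')\|_1 .\tag{8}$$
If $2k<L$, then (8) holds with the single coordinate $s=(f-f(0))/\|a\|$.

Choose $N^{C\ln N}$ inputs $x^j$ whose summaries form an $\epsilon/(100P)$-net of the range of $s$ in $\ell_1$. By (8), the function
$$\max\Big\{0,\ \max_j\big[\bar f(x^j)-P\|s(x)-s(x^j)\|_1\big]\Big\}\tag{9}$$
is uniformly within $3\epsilon/100$ of $\bar f$.

**Implementation.** We first bound the biases. A neuron whose weight row has norm $\mu$ has a pre-activation within $\mu\sqrt v$ of its value at $x=0$. Clipping that value to $[-\mu\sqrt v,\mu\sqrt v]$ changes the output of the neuron by a constant, which the next bias absorbs. So $s$ can be computed by at most $L$ layers with biases of norm at most $2\sqrt v$.

Carry the nonnegative numbers $s_l+\sqrt v$ forward in extra channels. One more layer computes the absolute values in (9), and (6) evaluates the maximum to within $\epsilon/100$. Add a copying layer if the number of layers is odd.

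A ResNet reproduces this plain network with the same weights, by letting every block write into unused channels. It has $k'\le C\ln N$ blocks, squared norm at most $S=N^{C\ln N}$, and risk at most $\mathcal L_0+\epsilon/4$.

**Training.** Step 3 of Section E holds for every $\gamma\in[0,1]$. With the present value of $S$, the right side of (7) is at most $N^{C\ln^2N}$, which gives the stated sample size. ∎
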